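# Understanding the time to learn a frequency in tanh networks: a cube-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background**: A tanh neuron with weight $w$ feels frequency $k$ through the factor $\exp(-\pi k/2|w|)$. Xu (2018) used this factor to explain why low frequencies are learned first and why small initialization generalizes, treating the size of the weights as fixed. We ask how long the factor actually delays training when the weight inside it can move. **Contribution**: For one hidden layer on the circle, we determine up to a power of $k$ the time that gradient flow needs to halve the error on $\sin k\phi$. We prove: i) With Gaussian weights in the mean-field scaling, this time is the cube root of the time predicted by frozen weights, and no admissible initialization gains more; ii) The speed-up ends at an explicit output scale, and it can occur while the mean movement of the parameters is exponentially small; iii) However small the initialization, the mean-field network learns the harmonics of a high-frequency square wave simultaneously, and it interpolates the extrema of a sine wave by a square wave.

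## 1 Introduction

**Background** Neural networks tend to fit low frequencies first (Xu, Zhang and Xiao, 2018; Rahaman et al., 2019). Xu (2018) traced this Frequency Principle to the exponential decay of the Fourier transform of tanh, and proved that for most small weights a lower frequency contributes more to the gradient. He also observed that the mean magnitude of the parameters hardly changes in a large network. From this he argued that initialization fixes the decay rate for the whole of training, so that small initialization keeps frequencies beyond the sampling limit small.

Sharp training times are known when the weights stay near their initial values, in the regime of the neural tangent kernel (Jacot et al., 2018). Basri et al. (2019) found a time of order $k^2$ for ReLU on the circle. Murray et al. (2023) bounded the much faster decay of the tanh kernel's eigenvalues. For nonlinear training, Zhang et al. (2023) proved lower bounds on the half-reduction time of a Fourier mode in ReLU networks, assuming that the output weights stay bounded.

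Large movements of the weights are described by the mean-field flow (Mei et al., 2018; Chizat and Bach, 2018), and an output scale connects the two regimes (Chizat et al., 2019). Berthier et al. (2023) and Gerbelot and Mourrat (2026) studied the time scales of this flow for single-index targets. The latter found that a small fraction of neurons grows when the quadratic component is reached, which is the closest precedent for our mechanism. We know of no earlier matching bounds on the nonlinear training time of a tanh network as the frequency grows.

**Contribution** We show that two processes compete. In one, neurons move very little and their small contributions add up. In the other, a few neurons from the tail of the initial distribution steepen until the exponential factor disappears. The training time is that of the faster process. The main difficulty is that steep neurons create harmonics, which act back on those neurons.

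We borrow two ideas. The flow preserves symmetries of the target (Hajjar and Chizat, 2023), and neurons first align with directions of large correlation (Maennel et al., 2018).

Section 2 gives the setting and Section 3 the training time. Section 4 concerns the movement of parameters, and Section 5 small initialization. Section 6 discusses consequences and limitations. Proofs are in the Appendix.

## 2 Methods

The input is $x=(\cos\phi,\sin\phi)$. The frequency $k$ is odd and large, and $l$ always runs over positive odd integers. A neuron is $\Theta=(a,w)\in\mathbb R\times\mathbb R^2$. Its radius $R=|w|$ and phase $\psi$ are defined by $w\cdot x=R\sin(\phi-\psi/k)$. The output is
$$\Upsilon_t(\phi)=\alpha\,\mathbb E[a_t\tanh(w_t\cdot x)],\qquad\alpha\ge1,$$
where the expectation is over the initial neuron $\Theta_0$. The mean-field scaling is $\alpha=1$.

The target $f$ is $\sin k\phi$ or the square wave $\mathrm{sq}=\operatorname{sgn}\sin k\phi$. The data distribution $\nu$ is uniform on the circle, or on the *grid* formed by the $2k$ extrema of $\sin k\phi$. Put $r_t=f-\Upsilon_t$ and $L=\int r_t^2\,d\nu$. Both layers follow the gradient flow
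$$\alpha\dot\Theta=\nabla_\Theta[a\,g_t(w)],\qquad g_t(w)=2\int r_t\tanh(w\cdot x)\,d\nu,\tag{1}$$
so $\dot L=-\alpha^2\mathbb E|\dot\Theta|^2$. If $\Theta_0$ is uniform on $N$ points, this is the ordinary gradient flow of a width-$N$ network, with ordinary time $Nt/\alpha^2$.

We always assume that $R_0>0$, that $a_0$ has all exponential moments, and that the law of $\Theta_0$ is invariant under each of
$$a\mapsto-a,\qquad\psi\mapsto-\psi,\qquad\psi\mapsto\psi+\pi/2.\tag{2}$$
The Gaussian law $N(0,\sigma^2I_3)$ is an example.

On a bounded time interval, a neuron's path depends on $r$ with Lipschitz constant at most $Ce^{C|a_0|}$. Picard iteration on $r$ and $\dot L\le0$ therefore give a unique global solution. By (2) and uniqueness, $\Upsilon_0=0$ and
$$\Upsilon_t(-\phi)=\Upsilon_t(\phi+\pi/k)=-\Upsilon_t(\phi).\tag{3}$$

## 3 Theoretical framework

Write $\tanh(R\sin\phi)=\sum_{j\text{ odd}}c_j(R)\sin j\phi$ and $c=c_k$. The coefficient $c(R)$ is the analogue on the circle of $\exp(-\pi k/2|w|)$; see Lemma 1. By (3), only the frequencies $lk$ occur in the output:
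$$\Upsilon_t=\alpha\,\mathbb E\,U(\Theta_t),\qquad U(\Theta)=\sum_lu_l\sin lk\phi,\qquad u_l=a\,c_{lk}(R)\cos l\psi.$$
With $r_l=2\int r_t\sin lk\phi\,d\nu$, we have $g=\sum_lr_lc_{lk}(R)\cos l\psi$, and (1) becomes
$$\alpha\dot a=g,\qquad\alpha\dot R=a\,\partial_Rg,\qquad\alpha\dot\psi=a(k/R)^2\partial_\psi g.\tag{4}$$
From now on phases are read modulo $2\pi$.

Following Xu (2018), let $\Delta_F(j)$ be the relative error of the output's Fourier coefficient at frequency $j$. In Sections 3 and 4 we take $f=\sin k\phi$ with $\nu$ uniform on the circle, and study
$$T=\inf\{t:\Delta_F(k)\le1/2\}.$$
Define the *linear time* and the *escape time* by
$$T_{\rm lin}=\frac1{\mathbb E\,c(R_0)^2},\qquad T_{\rm esc}=\inf_{R>0}\max\Big\{\frac\alpha{c(R)},\ \frac1{\mathbb P(R_0\ge R)}\Big\}.$$
Call the initial law *admissible* if
$$\mathbb P(R_0\ge1/k)\ge\tfrac12,\qquad\mathbb E\big[1+a_0^2;\ |\Theta_0|>\sqrt k\big]\le e^{-\sqrt k}\,T_{\rm lin}^{-2}.\tag{5}$$

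For a rotation-invariant admissible law, the linearized network has $\Delta_F(k)=e^{-\lambda_kt}$, where $\lambda_k=\mathbb E|\nabla u_1(\Theta_0)|^2$ is the eigenvalue of the tangent kernel. Appendix A shows that $\frac12\le\lambda_kT_{\rm lin}\le k^6$. Thus $T_{\rm lin}$ is the time predicted by frozen weights.

**Theorem 1.** *There is an absolute constant $k_0$ such that, for every odd $k\ge k_0$, every $\alpha\ge1$ and every admissible law,*
$$k^{-7}T_*\le T\le k^3T_*,\qquad T_*=\min\{T_{\rm lin},T_{\rm esc}\}.$$

The escape time has a simple meaning. A neuron of radius $R$ waits for a time of about $\alpha/c(R)$ and then steepens to radius of order $k$. A fraction $p$ of such steep neurons builds the output in a time of about $1/p$. The best radius balances these two delays.

**Theorem 2.** *In the setting of Theorem 1, $T\ge k^{-7}T_{\rm lin}^{1/3}$.*

*Now fix $\sigma>0$ and $\gamma\ge0$. Let $\Theta_0\sim N(0,\sigma^2I_3)$, $K=(\pi k/\sigma)^{2/3}$ and $\alpha=e^{\gamma K}$. Let $v_\gamma$ be the positive root of $v^3=2\gamma v+1$. Then, as $k\to\infty$,*
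$$\log T_{\rm lin}=\tfrac32K+O(\log k),\qquad\log T=\tfrac12\min\{v_\gamma^2,3\}\,K+O(\log k).$$
*In particular, $T=k^{O(1)}T_{\rm lin}^{1/3}$ when $\alpha=1$.*

So the cube root is the largest possible gain, and Gaussian weights attain it. The kernel predicts the correct exponent exactly when
$$\gamma\ge\gamma_c=\frac32-\frac1{2\sqrt3}\approx1.211.$$

## 4 The movement of parameters during training

One might expect the frozen-weight prediction to hold whenever the parameters barely move on average. This is false.

**Theorem 3.** *In the Gaussian setting of Theorem 2, let $0<\gamma<\gamma_c$. There is $\epsilon>0$ such that, for large $k$,*
$$\sup_{t\le T}\mathbb E|\Theta_t-\Theta_0|\le e^{-\epsilon K}\qquad\text{and}\qquad T\le e^{-\epsilon K}T_{\rm lin}.$$

A plot of the mean magnitude of the parameters would be flat in this regime. The neurons that cause the speed-up are too rare to appear in it.

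## 5 Small initialization

Escape also changes the function that is learned. Below, $\|\cdot\|_2$ is the normalized $L^2$ norm on the whole circle, even when training uses only the grid.

**Theorem 4.** *Let $\alpha=1$, $\Theta_0\sim N(0,\sigma^2I_3)$ and $f=\mathrm{sq}$. Let $\nu$ be uniform on the circle or on the grid. For every $\epsilon>0$ there is $k_0$ such that, for all odd $k\ge k_0$ and all $\sigma\in(0,1]$,*
$$\sup_{t\ge0}\ \min_{0\le\beta\le1}\|\Upsilon_t-\beta\,\mathrm{sq}\|_2\le\epsilon,\qquad\limsup_{t\to\infty}\|\Upsilon_t-\mathrm{sq}\|_2\le\epsilon.$$

Since $k_0$ does not depend on $\sigma$, one may fix $k$ and let $\sigma\to0$.

With data on the whole circle, the target is low-frequency dominant, with amplitudes $4/(\pi l)$. Yet Theorem 4 gives $|\Delta_F(lk)-\Delta_F(k)|\le2l\epsilon$ at all times, so the harmonics converge together. By Theorem 2, for fixed $\sigma$ the linearized network takes exponentially longer, in $K$, to learn frequency $3k$ than frequency $k$.

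On the grid, the labels are also exact samples of $\sin k\phi$. The linearized network converges to
$$\sum_l\lambda_{lk}\sin(l\pi/2)\sin lk\phi\Big/\sum_l\lambda_{lk},$$
which is $\sin k\phi+o(1)$ for fixed $\sigma$. The trained network approaches a square wave. It places a fraction close to $1-8/\pi^2$, about 19%, of its energy above the sampling limit, however small $\sigma$ is.

## 6 Discussions

**Finite networks** Theorem 1 allows $N$ neurons that satisfy (2), with $R_j\ge1/k$ and $|\Theta_j|\le\sqrt k$. Taking $\alpha=N$ gives the unnormalized sum of neurons used by Xu (2018). In ordinary time, its error is halved at
$$k^{O(1)}\min\Big\{\frac1{\sum_jc(R_j)^2},\ \frac1{\max_jc(R_j)}\Big\}.$$

**Bounded weights** Let $\alpha=1$, let $a_0$ be bounded, and let $w_0$ be uniform on a fixed disc of radius $W$. Lemma 1(a) gives $c(R_0)\ge c(W)/C$ with probability at least $1/k$. Hence $T=k^{O(1)}/c(W)=k^{O(1)}T_{\rm lin}^{1/2}$. The improvement from a square root to a cube root comes from the Gaussian tail.

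**Frequency Principle** Our results agree with Xu's theorem that low frequencies dominate the gradient at small weights. They show that following this gradient can carry a neuron out of the small-weight region long before the output becomes visible. The order of the gradients then no longer determines the order of convergence.

**Limitations** i) We treat gradient flow with one hidden layer, inputs on the circle and no biases. ii) The symmetry (2) is essential to the proofs. Independently sampled finite networks satisfy it only approximately, and we make no claim about them. iii) For the sine target on the whole circle we reach relative error $1/2$. Arbitrarily small error is proved only in the settings of Theorem 4, which uses $\alpha=1$.

# Appendix

Throughout, $k$ is sufficiently large and $C$ is a constant independent of $k$. The symbol $\eta$ denotes a bound of the form $e^{-\sqrt k/C}$. Both may change from line to line, so $\eta$ absorbs powers of $k$. A neuron is *regular* if $|\Theta_0|\le\sqrt k$, and an *outlier* otherwise. Since $L\le1$, we always have $|r_l|,|g|,|\nabla g|\le2$. Also $\nabla g(0)=0$, so radii stay positive.

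## A Fourier coefficients and gradients

Put
$$s=\operatorname{arsinh}\frac\pi{2R},\qquad\xi=\frac k{1+R},\qquad d_l=\frac{l\,c_{lk}}c,$$
$$S_R(\theta)=\sum_lc_{lk}(R)\sin l\theta,\qquad Q_n(\theta)=\sum_{l\le n}\frac{\sin l\theta}l\quad(n\text{ odd}).$$
Then $U=\frac a2[S_R(k\phi-\psi)+S_R(k\phi+\psi)]$ and $g=2\int r\,S_R(k\phi-\psi)\,d\nu$.

**Lemma 1.**

(a) *The sequence $jc_j$ is nonincreasing and at most $4/\pi$. Also $c_j'\ge0$ and $\sum_{i\ge j}Rc_i'\le jc_j$.*

(b) *We have $\frac4{R+2}e^{-ks}\le c\le\frac4\pi e^{-(k-1)s}$, $\ c_{lk}\le e^{-(l-1)\xi}c$ and $Rc'\ge(\xi-1)c$. If $\xi\ge2$, then $c_{lk}'\le2l\,e^{-(l-1)\xi}c'$.*

(c) *On $(0,\pi)$ we have $0<Q_n\le1$, and $Q_n\le2\sqrt2/3$ if $n\ge3$.*

(d) *$S_R/c=\sum_n(d_n-d_{n+2})Q_n$ is a convex combination. Moreover $|S_R|\le\min\{c,1/k\}$, and hence $|g|\le2c$.*

*Proof.* Let $p_m=(m+\frac12)\pi$ and $s_m=\operatorname{arsinh}(p_m/R)$ for $m\ge0$.

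(a) Write
$$\operatorname{sech}^2(R\sin\phi)=\prod_m(1+R^2\sin^2\phi/p_m^2)^{-2}=\sum_{n\in\mathbb Z}q_ne^{2in\phi}.$$
The coefficients of $(1+R^2\sin^2\phi/p_m^2)^{-1}$ are a positive multiple of $e^{-2|n|s_m}$. Convolution preserves nonnegative symmetric sequences that are nonincreasing in $|n|$. So $q_n\ge q_{n+1}\ge0$ for $n\ge0$. Differentiating $\tanh(R\sin\phi)$ in $\phi$ and in $R$ gives, for $j=2n+1$,
$$jc_j=R(q_n+q_{n+1}),\qquad c_j'=q_n-q_{n+1}.$$
All claims follow, since $jc_j\to4/\pi$ as $R\to\infty$.

(b) Use $\tanh z=\sum_m2z/(z^2+p_m^2)$ and
$$\sum_{j\text{ odd}}e^{-js_m}\sin j\phi=\frac{\cosh s_m\sin\phi}{2(\sinh^2s_m+\sin^2\phi)}.$$
They give
$$c_j(R)=\sum_m\frac{4e^{-js_m}}{\sqrt{R^2+p_m^2}}.\tag{6}$$
We have $s_m\ge s\ge\tanh s\ge1/(1+R)$. The bounds on $c$ and $c_{lk}$ follow from the term $m=0$ and from termwise comparison, using $c_1\le4/\pi$. The operator $R\partial_R$ multiplies the $m$-th term by a number in $[j\tanh s_m-1,\ j\tanh s_m]$. This gives both derivative bounds.

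(c) The function $Q_n(\theta)=\int_0^\theta\frac{\sin(n+1)z}{2\sin z}\,dz$ is symmetric about $\pi/2$. On $[0,\pi/2]$ the arches of the integrand alternate in sign and strictly decrease in area. So $Q_n>0$ on $(0,\pi)$, with maximum
$$\int_0^\pi\frac{\sin z}{2(n+1)\sin(z/(n+1))}\,dz.$$
This decreases with $n$. It equals $1$ for $n=1$ and $2\sqrt2/3$ for $n=3$.

(d) Sum by parts, using $1=d_1\ge d_3\ge\dots\to0$. With (c), this gives $|S_R|\le c$. Finally,
$$S_R(\theta)=\frac1{2k}\sum_{i=0}^{2k-1}(-1)^i\tanh\Big(R\sin\frac{\theta+i\pi}k\Big).$$
The alternating sum is bounded by half the total variation of $\tanh(R\sin\phi)$, hence by $2$. ∎

We record some consequences. Since $|\sin l\psi|\le l|\sin\psi|$ and $|\cos l\psi|\le l|\cos\psi|$, for $\xi\ge2$ we have
$$g=c\cos\psi\,(r_1+O(e^{-\xi})),\quad\partial_Rg=c'\cos\psi\,(r_1+O(e^{-\xi})),\quad\partial_\psi g=-c\sin\psi\,(r_1+O(e^{-\xi})).\tag{7}$$

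By (a), $|\nabla u_l|\le c_{lk}(1+lk|a|/R)$. So for $R\le3\sqrt k$,
$$\frac{\sqrt k}4\le\frac{Rc'}c\le k,\qquad|\nabla u_1|\le kc\Big(1+\frac{|a|}R\Big),\qquad\sum_{l\ge3}|\nabla u_l|\le\eta\,c\Big(1+\frac{|a|}R\Big).\tag{8}$$
In particular, $c/R$ increases on this range. Put $\bar c(R)=c(\max\{R,1/k\})$, so that $c/R\le k\bar c$. If also $|a|\le3\sqrt k$, then
$$|\nabla u_1|\le Ck^{5/2}\bar c,\qquad\sum_{l\ge3}|\nabla u_l|\le\eta\,\bar c.\tag{9}$$

Admissibility gives $\mathbb E\,\bar c(R_0)^2\le3/T_{\rm lin}$. Use (9) for regular neurons and $|\nabla u_1|\le2(1+|a|)$ for outliers. This yields $\lambda_kT_{\rm lin}\le k^6$. The bound $\lambda_kT_{\rm lin}\ge\frac12$ follows from $\partial_au_1=c\cos\psi$.

## B The motion of one neuron

Fix $\delta>0$, $M>0$ and $\psi_0\in(0,\pi/4]$. We say that *(H) holds* if $r_1\ge\delta$ and

- $\partial_\psi g(R,\psi_0)<0$ for all $R>0$;
- $g\ge\delta c$ for all $R>0$ and $|\psi|\le\psi_0$;
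- $R\,\partial_Rg\ge\delta c$ for $R\le Mk$ and $|\psi|\le\psi_0$.

A neuron is *aligned* if $a\ge0$ and $|\psi|\le\psi_0$, or if $a\le0$ and $|\psi-\pi|\le\psi_0$. The maps $\psi\mapsto-\psi$ and $(a,\psi)\mapsto(-a,\psi+\pi)$ preserve both $U$ and (4).

**Lemma 2.** *Suppose that (H) holds on a time interval starting at $0$. On that interval every regular neuron has the following properties, with $C$ depending only on $\delta,M,\psi_0$.*

(a) *Up to the first time it is aligned, $|a|,R\le2\sqrt k$ and $\bar c(R)\le C\bar c(R_0)$.*

(b) *Afterwards it stays aligned, $\alpha\frac d{dt}|a|\ge\delta c(R)$, and $\min\{R,Mk\}$ is nondecreasing. While $R<Mk$, we have $|a|\le Ck$.*

(c) *Once aligned, it goes from radius $R$ to any $R'\in(R,Mk]$ within time $\alpha R'/(\delta c(R))$.*

*Proof.* (a) While $R\le3\sqrt k$, equations (4) and (7) show that $a\cos\psi$ is nondecreasing. They also show that $|a|$ and $R$ are nonincreasing while $a\cos\psi\le0$.

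After that, and before alignment, we may assume $a>0$ and $\psi_0<\psi<\pi/2$. Then $\psi$ decreases, and
$$\Big|\frac{d\log R}{d\psi}\Big|=\frac{|R\,\partial_Rg|}{k^2|\partial_\psi g|}\le\frac Ck,\qquad\Big|\frac{d(a^2)}{d\psi}\Big|=\frac{2R^2|g|}{k^2|\partial_\psi g|}\le\frac Ck.$$
Thus $R\le e^{C/k}R_0$ and $a^2\le a_0^2+C/k$, so radius $3\sqrt k$ is not reached. The bound on $\bar c$ follows from $Rc'\le kc$.

(b) Consider the region $a\ge0$, $|\psi|\le\psi_0$. In it $\dot a>0$. For $a>0$, the phase moves inward near $\pm\psi_0$. Hence the region is invariant. The two monotonicity claims follow from (H) and (4). While $R<Mk$, we have $d(a^2)/d(R^2)=g/(R\,\partial_Rg)\le2/\delta$.

(c) Restart the clock and put $h=\delta c(R)/\alpha$. Until radius $R'$ is reached, $|a_t|\ge ht$ and $\frac d{dt}R_t^2\ge2h^2t$. So $R_t\ge ht$. ∎

## C Proof of Theorem 1

Let $b=1-r_1$ be the coefficient of $\sin k\phi$ in the output. Since $\Upsilon_0=0$,
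$$\Upsilon_t=\alpha\,\mathbb E[U(\Theta_t)-U(\Theta_0)].\tag{10}$$
The function $U$ is an average of signed rotations and reflections of the neuron. Therefore
$$\alpha\|U(\Theta_t)-U(\Theta_0)\|_\infty\le\alpha|a_t-a_0|+\alpha|a_0||w_t-w_0|\le C(1+a_0^2)(1+t)^2.$$
By (5), outliers contribute at most $\eta$ to (10) for $t\le k^3T_*$. All constants in this proof are absolute.

### Lower bound

Let $0<t\le k^{-7}T_*$. Call a regular neuron *slow* if $\bar c(R_0)\le\alpha/(k^6t)$. As long as $|\Theta-\Theta_0|\le k^{-2}$, we have $\bar c(R)\le e\,\bar c(R_0)$. By (9), both $\alpha|\dot\Theta|$ and $|\nabla u_1|$ are then at most $k^3\bar c(R_0)$. So a slow neuron satisfies
$$\sup_{t'\le t}|\Theta_{t'}-\Theta_0|\le k^3t\,\bar c(R_0)/\alpha\le k^{-3}.\tag{11}$$
Slow neurons thus contribute at most $k^6t\,\mathbb E\,\bar c(R_0)^2\le3/k$ to $|b(t)|$.

Any other regular neuron has $\bar c(R_0)>k\alpha/T_{\rm esc}$. By (5), $T_{\rm esc}\le\alpha/c(1/k)$, so in fact $c(R_0)>k\alpha/T_{\rm esc}$. If such neurons exist, choose $R_1$ with $c(R_1)=k\alpha/T_{\rm esc}$. Since $\alpha/c(R_1)<T_{\rm esc}$, the definition of $T_{\rm esc}$ forces $\mathbb P(R_0\ge R_1)\le1/T_{\rm esc}$.

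The existence of such a neuron also gives $\alpha\le k^6t$. Each of them therefore satisfies
$$\alpha|u_1(\Theta_t)-u_1(\Theta_0)|\le\frac2k(2\alpha\sqrt k+2t)\le k^6t.$$
Together they contribute at most $1/k$. Hence $|b(t)|\le4/k+\eta<1/2$.

### Upper bound

Put $t_1=k^3T_*$ and suppose $T>t_1$. Then $b<1/2$ on $[0,t_1]$. Take $\psi_0=\pi/4$ and $\delta=M=1/10$. Let $\mathcal C$ be the convex cone generated by $\sin k\phi$ and the functions $U(\Theta)$ with $\Theta$ aligned. Distances to $\mathcal C$ are in the supremum norm.

**Step 1: there is $\epsilon_0>0$ such that $\operatorname{dist}(\Upsilon_t,\mathcal C)<\epsilon_0$ implies (H), for $t\le t_1$.**

Write $\Upsilon_t=V+D$, with $V=\sum_lV_l\sin lk\phi\in\mathcal C$ and $\|D\|_\infty<\epsilon_0$. Then $V_1\le\frac12+2\epsilon_0$. Since $c_{lk}\le c/l$, every element of $\mathcal C$ satisfies $|V_l|\le\sqrt2\,V_1/l$. For $|\psi|\le\pi/4$ and small $\epsilon_0$,
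$$\frac gc\ge\frac{1-V_1}{\sqrt2}-\sqrt2\,V_1\Big(\frac{\pi^2}8-1\Big)-2\epsilon_0\ge\frac1{10}.$$

Next we claim that, for every $R$ and $\psi$,
$$\sum_lV_l\,d_l(R)\sin l\psi\le\tfrac43V_1.\tag{12}$$
This is clear for $V=\sin k\phi$. For a generator with radius $R'$ and phase $|\psi'|\le\pi/4$, the left side equals
$$\frac{V_1}{\cos\psi'}\sum_ld_l(R)\,d_l(R')\,\frac{\sin l\psi\cos l\psi'}l.$$
The sequence $d_l(R)d_l(R')$ decreases from $1$ to $0$. By summation by parts, the expression is $V_1$ times a convex combination of the numbers
$$\frac{Q_n(\psi+\psi')+Q_n(\psi-\psi')}{2\cos\psi'}.$$
For $n=1$ this number is $\sin\psi$. For $n\ge3$ it is at most $\sqrt2\cdot2\sqrt2/3=4/3$. This proves (12).

The contribution of $D$ to $\partial_\psi g$ is at most $C\epsilon_0c$. For $R\le k$, this follows from $\sum_ld_l\le C$. For $R\ge k$, differentiating the integral in (1) bounds the contribution by $4\epsilon_0/(\pi k)$, while $c\ge c(k)\ge1/(Ck)$. Since $1/\sqrt2>2/3$, for small $\epsilon_0$ we get
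$$-\frac{\partial_\psi g(R,\pi/4)}c\ge\frac1{\sqrt2}-\frac43V_1-C\epsilon_0>0.$$

Finally, if $R\le k/10$ then $\xi\ge9$. For $|\psi|\le\pi/4$, Lemma 1(b) gives
$$R\,\partial_Rg\ge Rc'\Big(\frac1{2\sqrt2}-\sum_{l\ge3}4l\,e^{-9(l-1)}\Big)\ge c.$$

**Step 2: if (H) holds on $[0,t]$ with $t\le t_1$, then $\operatorname{dist}(\Upsilon_t,\mathcal C)\le\eta$.**

Along each neuron's path,
$$\alpha\dot U=\sum_{l,l'}r_{l'}\,(\nabla u_l\cdot\nabla u_{l'})\sin lk\phi.\tag{13}$$
Split the path of a regular neuron at its alignment time $\tau$. Before $\tau$, Lemma 2(a) and (9) give
$$\alpha\dot U=r_1|\nabla u_1|^2\sin k\phi+O(\eta\,\bar c(R_0)^2).$$
The main term is a nonnegative multiple of $\sin k\phi$. The errors contribute at most $3\eta t/T_{\rm lin}\le\eta$ to (10).

If $\tau\le t$, let $W=\alpha(U(\Theta_t)-U(\Theta_\tau))$. We find $\mu\ge0$ such that $W$ is within $\eta\mu$ of an element of $\mathcal C$ whose first coefficient is $\mu$.

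*Case $R_t\le3\sqrt k$.* By Lemma 2(b), $R\le3\sqrt k$ throughout $[\tau,t]$. Alignment and $Rc'\ge c$ give $|\nabla u_1|\ge\frac12c(1+|a|/R)$. By (8) and (13),
$$W=\mu(\sin k\phi+O(\eta)),\qquad\mu=\int_\tau^tr_1|\nabla u_1|^2\,dt'.$$

*Case $R_t>3\sqrt k$.* Take $\mu=\alpha u_1(\Theta_t)$. We have $|a_\tau|\le|a_t|$. Since $R_\tau\le2\sqrt k$, (8) gives $c(R_\tau)\le\eta\,c(R_t)$. Hence $\alpha\|U(\Theta_\tau)\|_\infty\le\eta\mu$, and $\alpha U(\Theta_t)\in\mathcal C$.

Set $\mu=0$ for all other neurons. Taking first coefficients in (10) gives $\frac12>b(t)\ge(1-\eta)\mathbb E\mu-\eta$. Therefore
$$\mathbb E\mu\le1.\tag{14}$$
Distance to a convex cone is sublinear, so $\operatorname{dist}(\Upsilon_t,\mathcal C)\le\eta$.

**Step 3: contradiction.**

The distance is continuous in $t$ and starts at $0$. By Steps 1 and 2, (H) holds on all of $[0,t_1]$, and (14) holds at $t_1$.

By (2), conditionally on $(a_0,R_0)$, a neuron is initially aligned with probability at least $1/4$. If it is also regular, Lemma 2(b) gives $\mu\ge t_1c(R_0)^2/C$ in both cases above. Using (5) to discard outliers, we obtain $\mathbb E\mu\ge t_1/(CT_{\rm lin})$. If $T_*=T_{\rm lin}$, this contradicts (14).

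Otherwise $T_*=T_{\rm esc}\le T_{\rm lin}$. Choose $R$ with
$$\alpha/c(R)\le2T_{\rm esc},\qquad\mathbb P(R_0\ge R)\ge1/(2T_{\rm esc}).$$
By (5), the regular, initially aligned neurons with $R_0\ge R$ have probability at least $1/(CT_{\rm esc})$. By Lemma 2(c), they reach radius $Mk$ before time $CkT_{\rm esc}\le t_1/2$. From then on $c\ge1/(Ck)$, so $\alpha|a_{t_1}|\ge t_1/(Ck)$ and $\mu\ge t_1/(Ck^2)$. Thus $\mathbb E\mu\ge k/C$, which again contradicts (14). ∎

## D Proof of Theorem 2

For every $R$ we have $\mathbb E\,c(R_0)^2\ge\mathbb P(R_0\ge R)\,c(R)^2$. Hence $T_{\rm lin}\le T_{\rm esc}^3$. Since $T_{\rm lin}\ge1$, Theorem 1 gives the first claim.

In the Gaussian case write $R=\sigma\sqrt K\,v$. For $v$ in a compact subset of $(0,\infty)$,
$$ks=\frac{\pi k}{2R}+O(k/R^3)=\frac K{2v}+O(1).$$
By Lemma 1(b),
$$c(R)=k^{O(1)}e^{-K/(2v)},\qquad\mathbb P(R_0\ge R)=e^{-Kv^2/2}.$$
The function $1/v+v^2/2$ has minimum $3/2$ at $v=1$. So the range $\frac12\le v\le2$ contributes $k^{O(1)}e^{-3K/2}$ to $\mathbb E\,c(R_0)^2$. As $c$ is increasing and bounded, the rest contributes at most $k^{O(1)}e^{-2K}$. This gives $T_{\rm lin}$. The law is admissible, because the expectation in (5) is $O(e^{-k/(4\sigma^2)})$.

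Of the two quantities defining $T_{\rm esc}$, one decreases with $R$ and the other increases. They agree up to $k^{O(1)}$ when $\gamma+1/(2v)=v^2/2$, that is, at $v=v_\gamma$. Thus $T_{\rm esc}=k^{O(1)}e^{Kv_\gamma^2/2}$, and Theorem 1 applies. Finally, $v_\gamma$ increases with $\gamma$, equals $1$ at $\gamma=0$, and equals $\sqrt3$ at $\gamma=\gamma_c$. ∎

## E Proof of Theorem 3

By Theorem 2,
$$T=k^{O(1)}e^{Kv_\gamma^2/2}=k^{O(1)}\alpha\,e^{K/(2v_\gamma)},\qquad v_\gamma^2<3.$$
This gives the second claim.

Choose $v\in(0,v_\gamma)$ with $v_\gamma^2-v^2<2\gamma$. A regular neuron with $R_0\le\sigma\sqrt K\,v$ satisfies
$$T\,\bar c(R_0)/\alpha\le k^{O(1)}\exp\Big(\frac K{2v_\gamma}-\frac K{2v}\Big).$$
So it is slow for $t=T$. The derivation of (11) used only slowness, and shows that its displacement is exponentially small in $K$.

The remaining neurons have probability $p\le2e^{-Kv^2/2}$. The identity $\dot L=-\alpha^2\mathbb E|\dot\Theta|^2$ gives $\mathbb E|\Theta_t-\Theta_0|^2\le t/\alpha^2$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{pT}/\alpha\le k^{O(1)}e^{-\gamma K/2}$. ∎

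## F Proof of Theorem 4

Here (H) follows from the sign of the residual.

**Lemma 3.** *Fix $\kappa\in(0,1)$ and $M\ge2$. There are $\delta>0$ and $\psi_0\in(0,1/M]$ such that the following holds for large $k$. If $r$ has the symmetries (3), $\int r^2d\nu\le1$, and $\kappa\le r\cdot\mathrm{sq}\le2$ holds $\nu$-almost everywhere, then (H) holds.*

*Proof.* Clearly $r_1\ge\kappa$. The functions $Q_n$ are positive on $(0,\pi)$ and converge locally uniformly there to $\pi/4$. So they have a common lower bound $\omega>0$ on $[\pi/4,3\pi/4]$. For $|\psi|\le\psi_0$, the integrand $r\,S_R(k\phi-\psi)$ is at least $\kappa\omega c$ on a set of $\nu$-measure at least $1/2$. It is negative on a set of measure at most $\psi_0/\pi$. Hence $g\ge(\kappa\omega-4\psi_0/\pi)c$, which suffices for small $\psi_0$.

For the two derivative conditions put $y=R/k$ and consider three ranges.

*Small $y$.* By (7) and Lemma 1(b), both conditions hold for $y\le y_0$, where $y_0>0$ depends only on $\kappa$.

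*Intermediate $y$.* By (6) and the product formula for $\sinh$,
$$k\,c_{lk}(ky)\longrightarrow\frac2{y\sinh(\pi l/2y)}=\frac4{\pi l}\,\mathbb E\,e^{-l^2Z/y^2}.\tag{15}$$
Here $Z=\sum_{n\ge1}Z_n/(4n^2)$, with independent standard exponential variables $Z_n$. It has moments of all positive and negative orders.

Since $ks_m\ge3\operatorname{arsinh}(p_m/3y)$, dominated convergence applies to the sums over $m$ and $l$ and to their first derivatives. Thus $kS_{ky}(\theta)$ converges in $C^1$, on compact sets with $y>0$, to
$$\Sigma(y,\theta)=\mathbb E\,H(Z/y^2,\theta),\qquad H(\tau,\theta)=\frac4\pi\sum_le^{-l^2\tau}\frac{\sin l\theta}l.$$
The function $H$ solves the heat equation on $(0,\pi)$ with initial value $1$ and boundary value $0$. So $\partial_\tau H<0$ there. If $h_\tau>0$ denotes the Dirichlet heat kernel, then
$$\partial_\theta H(\tau,\theta-\psi)-\partial_\theta H(\tau,\theta+\psi)=2h_\tau(\theta,\psi)+2h_\tau(\pi-\theta,\psi).$$
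Therefore, for $\theta,\psi\in(0,\pi)$,
$$\partial_y\Sigma(y,\theta)>0,\qquad\partial_\theta\Sigma(y,\theta-\psi)-\partial_\theta\Sigma(y,\theta+\psi)>0.$$

Integrate these inequalities against $r$, noting that the law of $k\phi$ modulo $2\pi$ does not depend on $k$. The first bounds $kR\,\partial_Rg$ below by a positive constant for $\psi=0$ and $y\in[y_0,M]$. By equicontinuity, such a bound persists for $|\psi|\le\psi_0$ if $\psi_0$ is small. Since $c\le4/(\pi k)$, this is the radial condition. Fix this $\psi_0$. The second inequality gives $\partial_\psi g(R,\psi_0)<0$ on any fixed range $[y_0,y_1]$, for large $k$.

*Large $y$.* Let $B(z)=R\cos z\operatorname{sech}^2(R\sin z)$. It is even and decreases on $[0,\pi/2]$. We have
$$-k\,\partial_\psi g(R,\psi_0)=4\int_{|\phi-\psi_0/k|<\pi/2}r(\phi)\,B(\phi-\psi_0/k)\,d\nu.$$
For data on the whole circle, the share of the mass of $B$ in $|z|<\psi_0/k$ tends to $1$ as $y\to\infty$, uniformly in $k$. There $r\ge\kappa$, so the integral is positive for large $y$.

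For the grid, the terms on each side of $\psi_0/k$ alternate and decrease. With $z_\pm=(\pi/2\pm\psi_0)/k$, the sum is at least a positive multiple of $B(z_-)-2B(z_+)$. This is positive for large $y$, since $B(z_-)/B(z_+)\ge\frac14e^{2y\psi_0}$. Choose $y_1$ accordingly. ∎

We now prove the theorem. Assume $\epsilon\le1$ and put $\kappa=\epsilon/4$. Constants may depend on $\epsilon$, but every estimate is uniform in $\sigma\le1$.

**Step 1: the shape of steep neurons.** By (15) and the monotonicity of $c_j$, we have $kc\to4/\pi$ and $d_l\to1$ for each $l$, uniformly in $R\ge Mk$, as $k\to\infty$ and then $M\to\infty$. By Lemma 1(d), $kS_R\to1$ locally uniformly on $(0,\pi)$, and $|kS_R|\le1$. We can therefore fix $M$, and then $\psi_0\le1/M$ and $\delta$ from Lemma 3, with the following property. For every aligned neuron with $R\ge Mk$ and $a\ne0$, the function $V=kU/|a|$ satisfies
$$\|V\|_\infty\le1,\qquad\|V-\mathrm{sq}\|_2\le\kappa,\qquad V(\pi/2k)\ge1-\kappa.\tag{16}$$
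Call a neuron *steep* if it is regular, aligned and has $R\ge Mk$. Put $\beta(t)=\mathbb E[|a_t|;\text{ steep}]/k$.

**Step 2: a stopping time.** For data on the whole circle, let $t_*$ be the first time that $\|\Upsilon_t\|_\infty=1-\kappa$.

On the grid, (3) gives $r_t=(1-\Upsilon_t(\pi/2k))\,\mathrm{sq}$. So the flow is a time change of the flow (4) with $r$ frozen at $\mathrm{sq}$. We work with the latter, and let $t_*$ be the first time that $\Upsilon_t(\pi/2k)=1$. The speed of the time change is Lipschitz, positive before $t_*$ and zero at $t_*$. If $t_*<\infty$, the true flow therefore traverses $[0,t_*)$ and converges to the state at $t_*$.

In both cases Lemma 3 gives (H) up to $t_*$.

**Step 3: neurons that are not steep are negligible.** Put $\rho=\sigma k^{1/6}$ and $t_1=k\rho/c(4\rho)$. Since $R/c(R)$ decreases for $R\le3\sqrt k$, Lemma 1(b) gives
$$e^{k^{5/6}/5}\le t_1\le k^2e^{k^{5/6}/\sigma}.$$
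Let $t\le\min\{t_*,t_1\}$. We bound three contributions to $\|\Upsilon_t\|_\infty$.

- Outliers have $\|U\|_\infty\le|a_0|+2t_1$. They contribute at most $Ct_1e^{-k/(4\sigma^2)}=o(1)$.
- Suppose $|\Theta_0|\le\rho$. While $|\Theta|\le2\rho$, (8) gives $|\dot\Theta|\le Ck\,c(2\rho)\le\eta\,c(4\rho)$. So the neuron moves by at most $\eta\rho$, and $\|U\|_\infty\le2\rho\,c(2\rho)=o(1)$.
- Any other regular neuron that is not steep has $|a|\le Ck$ by Lemma 2, hence $\|U\|_\infty\le C$. These neurons have probability at most $\mathbb P(|\Theta_0|>\rho)=o(1)$.

The conditions (16) are preserved by averaging. Since $\Upsilon_t(\pi/2k)\le1$, we obtain
$$\beta(t)\le1+2\kappa,\qquad\|\Upsilon_t-\beta(t)\,\mathrm{sq}\|_2\le2\kappa,\qquad\|\Upsilon_t\|_\infty\le\beta(t)+o(1).\tag{17}$$

**Step 4: $t_*<t_1$.** Suppose not. The regular, initially aligned neurons with $R_0\ge4\rho$ have probability at least $e^{-9k^{1/3}}$. By Lemma 2(c), such a neuron doubles its radius $R\le\sqrt k$ within time $2R/(\delta c(R))$. By (8), these times decrease geometrically. So the neuron passes radius $\sqrt k$ within time $C\rho/c(4\rho)=Ct_1/k$.

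It then becomes steep within a further time $Ck/c(\sqrt k)\le e^{2\sqrt k}$. Hence it is steep from time $t_1/2$ on, and $|a_{t_1}|\ge t_1/(Ck)$. This gives
$$\beta(t_1)\ge t_1e^{-9k^{1/3}}/(Ck^2)\to\infty,$$
contradicting (17).

**Step 5: conclusion.** By (17), up to time $t_*$ the output is within $4\kappa$ of the segment from $0$ to $\mathrm{sq}$. At $t_*$ we have $\|\Upsilon_{t_*}\|_\infty\ge1-\kappa$. So $\beta(t_*)\ge1-2\kappa$ and $\|\Upsilon_{t_*}-\mathrm{sq}\|_2\le4\kappa=\epsilon$. For the grid this finishes the proof, by Step 2. For the whole circle, $\|\Upsilon_t-\mathrm{sq}\|_2^2$ is the loss, so the last bound persists for all $t\ge t_*$. ∎
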